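# Approximation algorithms for facility location problems with general and correlated stochastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location problems in which each demand point is assigned to one facility before its random demand is known. Every open facility keeps a pooled inventory, bought at a nondecreasing subadditive cost that depends on the location. When shortages have the same unit cost at all locations, we give a randomized constant-factor approximation algorithm for independent nonnegative demands with arbitrary finite distributions. If the demands are independent only conditionally on one of $M$ listed states, the factor is $O(\log\log(3+\min\{M,H\}))$, where $H$ bounds the ratio of shortage cost to inventory cost per unit. This covers every explicitly listed joint distribution. The bound matches the integrality gap of our relaxation, and for unrestricted $M$ and $H$ every constant factor is NP-hard. We also obtain constant factors for safety stocks with nonnegative demand covariances, and for independent demands with a fill rate $1-\alpha\geqslant 3/4$ at each point, provided the fill rate may drop to $1-\alpha-\alpha^2$.

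*MSC:* 68W25; 90B80; 90B05

*Keywords:* Approximation algorithms; Stochastic facility location; Risk pooling; Correlated demand; Subadditive functions

## 1. Introduction

A distribution network must balance distance against uncertainty. Many small facilities are close to their customers, while a few large ones need less inventory, because fluctuations in demand partly cancel. Eppen [7] quantified this saving and showed how it depends on the correlations between demands.

Gabor and van Ommeren [8] gave a $2(1+\varepsilon)$-approximation algorithm for metric facility location when the cost of a facility is a subadditive function of the total demand it serves. They applied it to inventory and queueing models with independent Poisson demands. In those models one number, the total rate, describes a set of demand points. For other distributions, or for dependent demands, it no longer does. Two points with the same mean may need very different inventories, and the cost of serving a point depends on the points with which it is pooled.

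In this article we remove the assumptions of Poisson demand and independence. Each location may still have its own nondecreasing subadditive costs. We prove the following.

1. With a common shortage cost, independent nonnegative demands with arbitrary finite distributions admit a constant approximation factor. The constant does not depend on the distributions or on the shortage cost.
2. In the same model, a mixture of $M$ product distributions admits the factor $O(\log\log(3+\min\{M,H\}))$. For linear inventory costs, $1/H$ is the smallest newsvendor stock-out probability. At any fixed service level the factor is therefore constant for every explicitly listed joint distribution. No constant works for all service levels unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. The model with safety stock proportional to the standard deviation of demand admits a constant factor whenever the covariances are nonnegative. With negative covariances, every constant factor is NP-hard.
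4. For independent demands with a fill rate $1-\alpha\geqslant3/4$ at each point, a constant factor is possible if the fill rate may drop to $1-\alpha-\alpha^2$.

A *$\rho$-approximation algorithm* here is a randomized polynomial time algorithm whose solution is always feasible and has expected cost at most $\rho$ times the optimum. Our constants are large, and we have not tried to optimize them.

The location-inventory model with normal demands is due to Shen et al. [17]. Li et al. [13] gave a constant-factor algorithm for uncorrelated normal demands. Atamtürk et al. [2] treated correlations by conic integer programming. For submodular facility costs and $n$ demand points, Svitkina and Tardos [18] obtained the factor $O(\log n)$. Abbasi et al. [1] obtained $O(\log\log n)$ when all locations share one submodular function; see also the recent work [6]. Our costs need not be submodular. To our knowledge, no sublogarithmic guarantee was known for the problems listed above.

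We use several known ideas: linear upper bounds on subadditive costs [8,15], filtering [14], the bunches of Thorup and Zwick [19], and effective sizes of truncated random variables as in Kleinberg et al. [12]. The main step is a rounding theorem. If independent rounding needs $\kappa$ times the fixed cost of a facility in extra inventory, the theorem loses only a factor $O(1+\log\kappa)$.

Section 2 states the problem and its three instances. Section 3 gives the rounding theorem and applies it. Section 4 contains the lower bounds. Two auxiliary lemmas are proved in the appendix.

## 2. The facility location problem with pooled inventory

Let $D$ be a set of demand points and $F$ a set of locations. Distances $d$ on $D\cup F$ are nonnegative and symmetric and satisfy the triangle inequality. Point $j$ has a rational weight $w_j>0$, usually its expected demand. We write $w(S)=\sum_{j\in S}w_j$, and similarly for other vectors. We also write $z^+=\max\{z,0\}$.

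A solution assigns every point to one location. A location $i$ that receives a nonempty set $S_i$ is *open* and gets an integer inventory $s_i\geqslant1$. The goal is to minimize

$$
\sum_{i\text{ open}}\Big(\sum_{j\in S_i}w_jd(i,j)+g_i(w(S_i))+v_i(s_i)+\Phi(S_i,s_i)\Big).\tag{1}
$$

The functions $g_i\geqslant0$ and $v_i>0$ are nondecreasing and subadditive. They have rational values that can be computed in polynomial time, and they may include fixed opening costs. The terms $g_i(w(S_i))$ are the costs studied in [8].

The function $\Phi(S,s)\in[0,\infty]$ is the cost of serving $S$ from an inventory $s\geqslant0$. It is nonincreasing in $s$, and $\Phi(S,\bar s)=0$ for all $S$ and a known integer $\bar s\geqslant1$. For disjoint sets it satisfies

$$
\Phi(S\cup S',s+s')\leqslant\Phi(S,s)+\Phi(S',s').\tag{2}
$$

The following examples have these properties.

### 2.1. Facilities with shortage costs

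Point $j$ has a random demand $X_j\geqslant0$ per reorder period. Each unit of unmet demand costs $h>0$, so

$$
\Phi(S,s)=h\,E(X(S)-s)^+.
$$

There are $M$ states $\omega$, with probabilities $\pi_\omega$. Given the state, the demands are independent, and their conditional distributions are listed with finite rational supports and rational probabilities. The case $M=1$ is that of independent demands. Any list of scenarios is obtained by making the demands deterministic in each state. Put

$$
H=\max\Big\{1,\ \sup_{i,s}\frac{hs}{v_i(s)}\Big\}.
$$

### 2.2. Facilities with fill rate constraints

Here the $X_j\geqslant0$ are independent, with listed finite distributions. A facility divides its inventory among its points by a rationing rule. Let $\Phi_\alpha(S,s)=0$ if some rule leaves each $j\in S$ with expected unmet demand at most $\alpha EX_j$. Otherwise let $\Phi_\alpha(S,s)=\infty$.

### 2.3. Facilities with safety stock

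We are given a rational vector $\mu\geqslant0$ and a rational positive semidefinite matrix $\Sigma$. The latter is the covariance matrix multiplied by the squared safety factor. Let $\Phi(S,s)=0$ if

$$
s\geqslant\mu(S)+\sqrt{\mathbf 1_S^{T}\Sigma\mathbf 1_S},
$$

and $\Phi(S,s)=\infty$ otherwise. Taking $\mu=0$ charges only the safety stock.

**Remark 1.** This requirement is not submodular, even for nonnegative covariances. Take $\mu=0$ and three points of variance one, with points 1 and 2 perfectly correlated and point 3 independent of them. Submodularity on $\{1,3\}$ and $\{2,3\}$ would require $2\sqrt2\geqslant1+\sqrt5$.

## 3. Approximation algorithms

We first replace each location by polynomially many *options* with linear costs. An option $k$ at location $i$ is specified by numbers $q,u,t_k$ as follows.

- $q=2^n\min_jw_j<2w(D)$ for an integer $n\geqslant0$. Put $e_k=g_i(q)/q$.
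- $u\in\{1,2,4,\dots\}$ and $u<2\bar s$. The *price* $c_k$ is $v_i(u)/u$ rounded up to an integer power of two.
- $t_k=2^{b_k}$ for an integer *level* $b_k\geqslant0$. The *fixed cost* $f_k=c_kt_k$ must satisfy
$$g_i(q)+v_i(u)\leqslant f_k\leqslant16\big(g_i(w(D))+v_i(\bar s)\big).$$

By subadditivity, for every nonempty $S$ and every $s\geqslant0$,

$$
g_i(w(S))+v_i(\max\{1,\lceil s\rceil\})\leqslant f_k+e_kw(S)+c_ks.\tag{3}
$$

Attach option $k$ to location $i$ by an edge of length $e_k$. This extends $d$ to the options, with $d(k,j)=d(i,j)+e_k$.

Next we describe the convex functions that will represent inventory costs.

**Definition 2.** Let $\gamma,\kappa\geqslant1$. A *$(\gamma,\kappa)$-surrogate* for $\Phi$ is a family of subadditive, positively homogeneous functions $N_{c,t}:\mathbb R_+^D\to\mathbb R_+$. Here $c$ ranges over the option prices and $t$ over $1,2,4,\dots$. We require:

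**(P1)** If $cs+\Phi(S,s)\leqslant ct/2$ for some $s\geqslant0$, then $N_{c,t}(\mathbf 1_S)\leqslant10ct$.

**(P2)** If $t'\geqslant t$, the prices $c^1,\dots,c^n\leqslant c$ are distinct, and $x^1+\dots+x^n\leqslant x$ with all $x^l\geqslant0$, then
$$\sum_lN_{c^l,t'}(x^l)\leqslant2N_{c,t}(x).$$

**(P3)** Given $S,c,t$, one can compute in polynomial time an $s\geqslant0$ with
$$cs+\Phi(S,s)\leqslant\gamma\big(N_{c,t}(\mathbf 1_S)+ct\big).$$

**(P4)** If a random set $R$ contains each $j$ independently with probability $x_j$, then
$$E\,N_{c,t}(\mathbf 1_R)\leqslant4\big(N_{c,t}(x)+\kappa ct\big).$$

### 3.1. A convex relaxation

Write $N_k=N_{c_k,t_k}$ and $x_k=(x_{kj})_{j\in D}$. Consider the program

$$
\begin{aligned}
\text{minimize}\quad&\sum_kf_ky_k+\sum_{k,j}w_jd(k,j)x_{kj}+\sum_kN_k(x_k)\\
\text{subject to}\quad&\sum_kx_{kj}=1\ \ (j\in D),\qquad0\leqslant x_{kj}\leqslant y_k\leqslant1.
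\end{aligned}\tag{CP}
$$

Denote the three terms of the objective by $C_f$, $C_d$ and $C_N$.

In all our applications, (CP) is a linear or second-order cone program whose coefficients can be computed to any precision in polynomial time. Its value is at least $\min_kf_k$. It can therefore be solved within a factor 2 in polynomial time by the ellipsoid method [9].

**Lemma 3.** *If (P1) holds, the value of (CP) is at most 178 times the optimum of (1).*

**Proof.** Consider an open location $i$ of an optimal solution, with set $S$ and inventory $s$. We may assume $s\leqslant\bar s$. Put $A=g_i(w(S))+v_i(s)+\Phi(S,s)$. By optimality, $A\leqslant g_i(w(D))+v_i(\bar s)$.

Choose $q\in[w(S),2w(S))$ and $u\in[s,2s)$, and let $e,c$ be the resulting edge length and price. Subadditivity gives

$$
g_i(q)+v_i(u)\leqslant2A,\qquad ew(S)\leqslant2A,\qquad cs+\Phi(S,s)\leqslant4A.
$$

Let $t$ be the power of two with $8A\leqslant ct<16A$. Then $t\geqslant2s$, so $(q,u,t)$ is an option, and (P1) applies. Open this option and assign $S$ to it. Apart from the original transportation cost, this costs at most $16A+2A+160A$. □

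### 3.2. The rounding algorithm

We need the following covering lemma, which is proved in the appendix. Related problems with priorities are studied in [4,16].

**Lemma 4.** *Suppose that $y\geqslant0$ and that each $j\in D$ has a radius $r_j\geqslant0$ and a level $b_j$ with*

$$
\sum_{k:\ d(k,j)\leqslant r_j,\ b_k\geqslant b_j}y_k\geqslant\frac14.
$$

*Then one can find in polynomial time a set $O$ of options with $f(O)\leqslant4\sum_kf_ky_k$, such that every $j$ is within distance $24r_j$ of some $o\in O$ with $b_o\geqslant b_j$.*

Let $(x,y)$ be feasible for (CP), and put $\lambda=\lceil\log_2\kappa\rceil$.

**Step 1: filtering.** Put $r_j=2\sum_kd(k,j)x_{kj}$. The options within distance $r_j$ of $j$ carry at least half of its assignment. Let $b_j$ be a median of their levels, weighted by $x_{kj}$, and put

$$
K_j=\{k:d(k,j)\leqslant r_j,\ b_k\leqslant b_j\}.
$$

Then $\sum_{k\in K_j}x_{kj}\geqslant1/4$, and the hypothesis of Lemma 4 holds. Compute the set $O$.

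**Step 2: random heights.** Give each $o\in O$ an independent integer height $\eta_o\geqslant b_o$, with $P(\eta_o\geqslant b_o+n)=4^{-n}$. Only heights up to $\max_kb_k+\lambda$ need to be distinguished. Let

$$
O_m=\{o\in O:\eta_o\geqslant m\},\qquad\delta_m(z)=d(z,O_m),
$$

where the distance to the empty set is infinite.

Let $m_j$ be the smallest $m\in\{b_j,\dots,b_j+\lambda-1\}$ such that

$$
\delta_{m+1}(j)>\delta_m(j)+2r_j.\tag{4}
$$

If there is none, put $m_j=b_j+\lambda$. In both cases,

$$
\delta_{m_j}(j)\leqslant(24+2\lambda)r_j.\tag{5}
$$

**Step 3: forming pools.** There are *direct* pools and *sampled* pools. A pool of either kind has a label $(o,m,c)$, where $m\geqslant0$, $o\in O_m$, and $c\leqslant c_o$ is a price. Split $K_j$ into

$$
K'_j=\{k\in K_j:b_k+\lambda>m_j\},\qquad K''_j=K_j\setminus K'_j.
$$

- Suppose $\sum_{k\in K'_j}x_{kj}\geqslant1/8$. Let $o$ be a nearest member of $O_{m_j}$ to $j$. Put $j$ in the direct pool $(o,m_j,c)$, where $c=\min\{c_o,\min_{k\in K_j}c_k\}$.
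- Otherwise $\sum_{k\in K''_j}x_{kj}\geqslant1/8$. Independently of the other points, choose $k\in K''_j$ with probability proportional to $x_{kj}$. Let $o$ be the nearest member of $O_{b_k+\lambda}$ to $k$, with ties broken by a fixed order. Put $j$ in the sampled pool $(o,b_k+\lambda,\min\{c_o,c_k\})$.

In the second case $o$ exists, because $O_{b_k+\lambda}\supseteq O_{m_j}\neq\emptyset$.

**Step 4: opening facilities.** A nonempty pool $(o,m,c)$ is *hosted* by $o$ if $c=c_o$. Otherwise it is hosted by the option nearest to $o$ among those with price $c$ and level at most $m$.

Compute the inventory of each nonempty pool by (P3), using $t=2^m$ for a direct pool and $t=2^{m-\lambda}$ for a sampled pool. At each host, add the inventories and round up to a positive integer. Finally, merge all hosts that belong to the same location.

**Lemma 5.** *The host of the pool containing $j$ exists and is within distance $(53+4\lambda)r_j$ of $j$.*

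**Proof.** Let $(o,m,c)$ be the label of the pool, and put $R_j=(24+2\lambda)r_j$. For a direct pool, (5) gives $d(j,o)\leqslant R_j$. For a sampled pool reached through $k$, we have $d(k,o)\leqslant\delta_{m_j}(k)\leqslant r_j+R_j$. Thus $d(j,o)\leqslant R_j+2r_j$ in both cases. This settles the case $c=c_o$.

If $c<c_o$, then by Step 3 some $k\in K_j$ has price $c$ and level at most $m$. The host therefore exists and is no farther from $o$ than $k$ is. Its distance from $j$ is at most

$$
d(j,o)+d(o,k)\leqslant2d(j,o)+r_j\leqslant2R_j+5r_j.\qquad\square
$$

**Lemma 6.** *Assume (P2). If $S_P$ is the set of points in the direct pool $P=(o,m,c)$, then*

$$
E\sum_{P\text{ direct}}N_{c,2^m}(\mathbf 1_{S_P})\leqslant48\lambda C_N.
$$

**Proof.** Following [19], define the bunch

$$
B_m(k)=\{o\in O_m:d(k,o)<\delta_{m+1}(k)\}.
$$

Given $O_m$, its members belong to $O_{m+1}$ independently, each with probability at least $1/4$. Scan them by increasing distance from $k$. All members of the bunch precede the first member of $O_{m+1}$. Hence $E|B_m(k)|\leqslant3$.

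Let $j$ be in the direct pool $(o,m,c)$ and let $k\in K'_j$. Then

$$
b_k\leqslant m<b_k+\lambda\leqslant b_j+\lambda,
$$

so (4) holds at $m=m_j$. Consequently,

$$
d(k,o)\leqslant\delta_m(j)+r_j<\delta_{m+1}(j)-r_j\leqslant\delta_{m+1}(k).
$$

Thus $o\in B_m(k)$. Also $c\leqslant c_k$.

For $j\in S_P$ and $k\in K'_j$, put $z^P_{kj}=x_{kj}/\sum_{l\in K'_j}x_{lj}$. All other entries of $z^P$ are zero. Then

$$
\mathbf 1_{S_P}=\sum_kz_k^P,\qquad\sum_Pz_k^P\leqslant8x_k.
$$

By subadditivity, $N_{c,2^m}(\mathbf 1_{S_P})\leqslant\sum_kN_{c,2^m}(z_k^P)$.

Fix $k$. A pool with $z_k^P\neq0$ has $b_k\leqslant m<b_k+\lambda$ and $o\in B_m(k)$. The expected number of such pairs $(o,m)$ is at most $3\lambda$. For one pair, these pools have distinct prices at most $c_k$. By (P2), their terms add up to at most $2N_k(8x_k)=16N_k(x_k)$. Summing over $k$ proves the lemma. □

**Theorem 7.** *Under (P2)–(P4), the algorithm turns any feasible solution of (CP) into a solution of (1) with expected cost*

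$$
O\big(\gamma(1+\log\kappa)\big)(C_f+C_d+C_N).
$$

**Proof.** By (2), (3) and subadditivity, the cost is at most the sum of three quantities: the fixed costs of the hosts, the weighted distances to the hosts, and the costs $cs+\Phi(S,s)$ of the pools.

Let $U$ be the sum of $c2^m$ over all possible pool labels of both kinds. Summing two geometric series gives $U\leqslant8\sum_{o\in O}c_o2^{\eta_o}$. Since $E2^{\eta_o}=\frac32t_o$,

$$
EU\leqslant12f(O)\leqslant48C_f.
$$

A host either belongs to $O$ or has fixed cost at most $c2^m$. The hosts therefore cost at most $52C_f$ in expectation. By Lemma 5, the weighted distances add up to at most $(106+8\lambda)C_d$.

By (P3) and Lemma 6, the direct pools have expected cost at most $\gamma(48\lambda C_N+EU)$.

For the sampled pools, condition on the heights. Let $z_{kj}\leqslant8x_{kj}$ be the probability that $j$ chooses $k$ in Step 3. Each $k$ leads to at most one sampled pool, and for that pool $t=t_k$ and $c\leqslant c_k$. A pool receives its points independently, with probability vector $\sum z_k$, summed over the options that lead to it. By subadditivity and (P2), the surrogate values of these vectors add up to at most $16C_N$. Apply (P3) and (P4), and note that $\kappa ct\leqslant c2^m$. The sampled pools then have expected cost at most $\gamma(64C_N+5EU)$. □

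### 3.3. Shortage costs

We now construct a surrogate for Section 2.1. For $\theta>0$, the *effective size* of a bounded random variable $Y$ is

$$
\beta_\theta(Y)=\theta^{-1}\ln Ee^{\theta Y}.
$$

It is additive over independent variables and nondecreasing in $\theta$. It lies in $[0,t]$ whenever $Y$ does. The next lemma is proved in the appendix.

**Lemma 8.** *Let $X_j\geqslant0$, $j\in S$, be independent. Let $t>0$, $0<\alpha\leqslant1/4$ and $\theta=\ln(1/\alpha)/(6t)$. Put $Y_j=\min\{X_j,\tau_j\}$, where $0\leqslant\tau_j\leqslant t$, and $\beta_j=\beta_\theta(Y_j)$.*

(a) *If $E(X(S)-t)^+\leqslant\alpha t$, then $\beta(S)\leqslant6t$.*

(b) *For every $p\geqslant0$,*
$$P\big(Y(S)\geqslant\beta(S)+6pt\big)\leqslant\alpha^p,\qquad E\big(Y(S)-\beta(S)-6pt\big)^+\leqslant2\alpha^pt.$$

The appropriate stock-out probability in a given state is not known in advance, so we use a whole range of them. Put $H_0=\max\{1,h/\min_kc_k\}\leqslant H$. Let $L$ be the smallest positive integer with $16^L\geqslant H_0$. Write $E_\omega$ for expectation given the state $\omega$. For $1\leqslant\ell\leqslant L$, define

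$$
\theta_\ell=\frac{\ell\ln4}{6t},\qquad
\beta_j^{\omega\ell}=\frac1{\theta_\ell}\ln E_\omega e^{\theta_\ell\min\{X_j,t\}},\qquad
a_{\omega\ell}=h\pi_\omega16^{-\ell},
$$

and

$$
N_{c,t}(x)=\min_{s\geqslant0}\Big\{cs+\sum_{\omega,\ell}a_{\omega\ell}\big(x\cdot\beta^{\omega\ell}-s\big)^+\Big\}+h\sum_jx_jE(X_j-t)^+.\tag{6}
$$

**Lemma 9.** *The functions (6) form a $(32,\kappa)$-surrogate with $\kappa=1+\ln\min\{H_0,18M\}$.*

**Proof.** The expression being minimized is subadditive and positively homogeneous in $(x,s)$, so $N_{c,t}$ has the same properties in $x$. We will repeatedly use

$$
\sum_l(z_l-s)^+\leqslant\Big(\sum_lz_l-s\Big)^+\qquad(z_l,s\geqslant0).\tag{7}
$$

Write $Y_j=\min\{X_j,t\}$.

*(P1).* The hypothesis gives $hE(X(S)-t)^+\leqslant ct$. By (7), the last term of (6) is at most $ct$.

Fix $\omega$ and $\ell$. Every $\beta_j^{\omega\ell}$ is at most $t$. We can therefore split $S$ into $n\geqslant0$ groups with effective size in $(6t,7t]$ and a remainder of size at most $6t$. By Lemma 8(a) with $\alpha=4^{-\ell}$, each group $G$ has $E_\omega(X(G)-t)^+>4^{-\ell}t$. Hence (7) gives

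$$
(\beta^{\omega\ell}(S)-6t)^+\leqslant7nt\leqslant7\cdot4^\ell E_\omega(X(S)-t)^+.
$$

Taking $s=6t$ in (6), we obtain $N_{c,t}(\mathbf 1_S)\leqslant(6+\frac73+1)ct\leqslant10ct$.

*(P2).* We first show that $N_{c,t}$ is nonincreasing in $t$. Let primes refer to $t'\geqslant t$. Since $e^{\theta'_\ell t'}=4^{\ell/6}\leqslant2^\ell$,

$$
e^{\theta'_\ell Y'_j}\leqslant e^{\theta'_\ell Y_j}+\theta'_\ell2^\ell(Y'_j-Y_j).
$$

Take conditional expectations. Use $\ln(A+B)\leqslant\ln A+B$ for $A\geqslant1$ and $B\geqslant0$, together with $\theta'_\ell\leqslant\theta_\ell$. This gives

$$
(\beta_j^{\omega\ell})'\leqslant\beta_j^{\omega\ell}+2^\ell E_\omega(Y'_j-Y_j).
$$

Put $\Delta=h\sum_jx_jE(Y'_j-Y_j)$. In passing from $t$ to $t'$, the minimum in (6) increases by at most $\Delta\sum_\ell8^{-\ell}\leqslant\Delta$. The last term decreases by exactly $\Delta$.

We may thus assume $t'=t$ in (P2). Use the minimizer $s$ of $N_{c,t}(x)$ for every $x^l$. Distinct prices at most $c$ add up to at most $2c$. Inequality (7) handles the positive parts, and the last term is linear.

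*(P3).* Let $s$ attain the minimum for $x=\mathbf 1_S$, and use the inventory $s+13t$. Fix $\omega$ and put

$$
A_\omega=\sum_\ell16^{-\ell}(\beta^{\omega\ell}(S)-s)^+.
$$

We claim that

$$
E_\omega(Y(S)-s-13t)^+\leqslant32A_\omega+2ct/h.\tag{8}
$$

Suppose first that $\beta^{\omega1}(S)>s+t$. Lemma 8(b) with $p=2$ bounds the left side by $\beta^{\omega1}(S)-s-t+t/8\leqslant16A_\omega$.

Otherwise let $\ell$ be the largest index with $\beta^{\omega\ell}(S)\leqslant s+t$. The same lemma bounds the left side by $2\cdot16^{-\ell}t$. If $\ell<L$, then $A_\omega\geqslant16^{-\ell-1}t$. If $\ell=L$, then $16^{-\ell}\leqslant c/h$. This proves (8).

Since $X(S)=Y(S)+\sum_{j\in S}(X_j-t)^+$, averaging (8) gives

$$
c(s+13t)+\Phi(S,s+13t)\leqslant32N_{c,t}(\mathbf 1_S)+15ct.
$$

For (P3) it suffices to find the minimum in (6) within an additive $ct/2$, which takes polynomial time.

*(P4).* For each $\omega$, let $\ell_\omega$ be the first index with $a_{\omega\ell}\leqslant16c$. It exists because $a_{\omega L}\leqslant c$. Obtain $N'$ from (6) by deleting the terms with $\ell<\ell_\omega$. The remaining coefficients add up to at most

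$$
\min\{h,18cM\}\leqslant ce^{\kappa-1}.
$$

We have $N_{c,t}\leqslant2N'$. To see this, take a minimizer $s$ for $N'(x)$ and increase it by

$$
\sum_{\omega:\ \ell_\omega>1}(x\cdot\beta^{\omega\ell_\omega}-s)^+.
$$

All deleted terms then vanish, since effective sizes are nondecreasing in $\ell$. The increase costs at most $N'(x)$, since $a_{\omega\ell_\omega}>c$ whenever $\ell_\omega>1$.

Now put $W_{\omega\ell}=\beta^{\omega\ell}(R)-2x\cdot\beta^{\omega\ell}$. For $0\leqslant z\leqslant1$ we have $1+x_j(e^z-1)\leqslant e^{2x_jz}$. Independence therefore gives $Ee^{W_{\omega\ell}/t}\leqslant1$, and hence

$$
E\big(W_{\omega\ell}-(\kappa-1)t\big)^+\leqslant te^{1-\kappa}.
$$

Let $s$ be the minimizer for $N_{c,t}(x)$, and use $2s+(\kappa-1)t$ in $N'(\mathbf 1_R)$. Each positive part is at most

$$
2(x\cdot\beta^{\omega\ell}-s)^++\big(W_{\omega\ell}-(\kappa-1)t\big)^+.
$$

It follows that $EN'(\mathbf 1_R)\leqslant2N_{c,t}(x)+\kappa ct$, which implies (P4). □

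Combining Lemma 3, Theorem 7 and Lemma 9, we obtain our main result.

**Theorem 10.** *The facility location problem with shortage costs of Section 2.1 has an $O(\log\log(3+\min\{M,H\}))$-approximation algorithm. In particular, the factor is an absolute constant for independent demands.*

### 3.4. Fill rates and safety stock

**Theorem 11.** *Consider the problem of Section 2.2, with $0<\alpha\leqslant1/4$, and let $p\geqslant2$ be an integer. A randomized polynomial time algorithm finds a solution in which every point has fill rate at least $1-\alpha-\alpha^p$. Its expected cost is $O(p)$ times the optimum for fill rate $1-\alpha$.*

**Proof.** Let $\tau_j$ be the smallest $\tau\geqslant0$ with $E(X_j-\tau)^+\leqslant\alpha EX_j$, and put $Y_j=\min\{X_j,\tau_j\}$. With $\theta=\ln(1/\alpha)/(6t)$, define

$$
\beta_j=\begin{cases}\beta_\theta(Y_j)&\text{if }\tau_j\leqslant t,\\ \tau_j&\text{otherwise,}\end{cases}
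\qquad N_{c,t}(x)=c\sum_j\beta_jx_j.
$$

These functions are linear, and $\beta_j$ is nonincreasing in $t$. Thus (P2) holds, and (P4) holds with $\kappa=1$.

We verify (P1) for $\Phi_\alpha$. Suppose $\Phi_\alpha(S,s)=0$ with $s\leqslant t/2$. Any rationing rule leaves at least $(X_j-s)^+$ unmet at $j$, and at least $(X(S)-s)^+$ unmet in total. Hence $\tau_j\leqslant s$ for $j\in S$, and $E(X(S)-s)^+\leqslant\alpha EX(S)$. The latter implies $EX(S)\leqslant s/(1-\alpha)\leqslant t$. Lemma 8(a) now gives $\beta(S)\leqslant6t$.

We verify (P3) for $\Phi_{\alpha+\alpha^p}$. Give each point with $\tau_j>t$ its own $\tau_j$ units. Let the remaining set $S'$ share $\beta(S')+(6p+1)t$ units. Each point receives $Y_j$ as long as its inventory lasts.

Since $Y_j\leqslant t$ for $j\in S'$, the shared inventory can be insufficient only if

$$
Y(S'\setminus\{j\})\geqslant\beta(S')+6pt.
$$

This event is independent of $X_j$ and has probability at most $\alpha^p$ by Lemma 8(b). The expected unmet demand of $j$ is therefore at most $(\alpha+\alpha^p)EX_j$. Allowing one extra unit for numerical rounding, (P3) holds with $\gamma=6p+2$.

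Apply Lemma 3 to $\Phi_\alpha$ and Theorem 7 to $\Phi_{\alpha+\alpha^p}$. □

**Theorem 12.** *If all entries of $\Sigma$ are nonnegative, the problem with safety stock of Section 2.3 has a constant-factor approximation algorithm.*

**Proof.** Put $\sigma(x)=\sum_j\Sigma_{jj}x_j$ and

$$
N_{c,t}(x)=c\Big(\mu\cdot x+\sqrt{x^T\Sigma x}+\frac{\sigma(x)}t\Big).
$$

This function is subadditive and positively homogeneous. It is nondecreasing in $x$, because $\Sigma$ has nonnegative entries. It is also nonincreasing in $t$ and proportional to $c$. These facts give (P2).

If an inventory of at most $t$ suffices for $S$, then $\sigma(\mathbf 1_S)\leqslant\mathbf 1_S^T\Sigma\mathbf 1_S\leqslant t^2$. Hence $N_{c,t}(\mathbf 1_S)\leqslant2ct$, which gives (P1). Property (P3) holds with $\gamma=1$, by taking a sufficient inventory within one unit of the required one.

For independent rounding, $E\,\mathbf 1_R^T\Sigma\mathbf 1_R\leqslant x^T\Sigma x+\sigma(x)$. By Jensen's inequality,

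$$
E\sqrt{\mathbf 1_R^T\Sigma\mathbf 1_R}\leqslant\sqrt{x^T\Sigma x}+\sqrt{\sigma(x)}\leqslant\sqrt{x^T\Sigma x}+t+\frac{\sigma(x)}t.
$$

Thus (P4) holds with $\kappa=1$. Apply Lemma 3 and Theorem 7. □

## 4. Lower bounds

We show that the factor in Theorem 10 cannot be replaced by a constant. We use the following result, taking both parameters of [10, Theorem 1.1] equal to $k$.

**Theorem 13** (*Guruswami and Lee [10]*). *For every fixed $k\geqslant2$, it is NP-hard to distinguish the following cases for a $k^2$-uniform hypergraph:*

(a) *some $k$-colouring uses every colour at least $k-1$ times on every edge;*

(b) *every $k$-colouring has a monochromatic edge.*

For $\ell=1,\dots,n$, let $\mathcal G_\ell$ be a nonempty $q_\ell$-uniform hypergraph without isolated vertices. We construct an instance of Section 2.1.

The locations are the leaves of a complete binary tree of height $n$, with $g_i=0$ and $v_i(s)=s$. Each node of height $\ell\geqslant1$ receives its own copy of $\mathcal G_\ell$. The vertices of this copy are demand points, attached to that node. Let $M_0$ be the total number of edges in all copies, and put

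$$
Z=n2^nM_0\max_\ell q_\ell,\qquad h=n2^nZ^{2n}.
$$

Two distinct elements of $D\cup F$ whose lowest common ancestor has height $\ell$ are at distance $Z^{2\ell-1}$. This is an ultrametric.

Each edge of a copy at height $\ell$ defines a state of probability $Z^{-2\ell}$. In this state, every vertex of the edge has demand $2^\ell/q_\ell$ and all other demands are zero. One further state, with no demand, has the remaining probability. Put $w_j=EX_j$.

Assigning every point to a leaf below its node costs at most $M_02^n/Z\leqslant1$ in total. Assigning any point elsewhere costs at least $Z/\max_\ell q_\ell\geqslant n2^n$.

**Lemma 14.** *Suppose that, for each $\ell$, every $2^\ell$-colouring of $\mathcal G_\ell$ has a monochromatic edge. Then every solution costs at least $n2^{n-1}$.*

**Proof.** Consider a solution of cost less than $n2^n$. It assigns all points to leaves below their nodes. Below each node of height $\ell$, some leaf therefore receives a whole edge and faces demand $2^\ell$ in the corresponding state. Its inventory is at least $2^\ell$, since a shortage of one unit would cost $hZ^{-2\ell}\geqslant n2^n$.

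Thus, for each $\ell$, at least $2^{n-\ell}$ leaves have inventory at least $2^\ell$. The total inventory is at least $\sum_{\ell=1}^n2^{\ell-1}2^{n-\ell}=n2^{n-1}$. □

**Theorem 15.** *The following hold for the problem of Section 2.1, even with an ultrametric, $g_i=0$ and $v_i(s)=s$.*

(i) *It is NP-hard to approximate the optimum within any constant factor.*

(ii) *There are instances with arbitrarily large $M$ and $H$ on which (CP), with the surrogate (6), has integrality gap $\Omega(\log\log\max\{M,H\})$.*

**Proof.** (i) Fix $n$. Apply the reductions of Theorem 13, for $k=2,4,\dots,2^n$, to the same satisfiability instance. This gives $\mathcal G_1,\dots,\mathcal G_n$.

In case (a), each colour occurs at most $k^2-(k-1)^2<2k$ times on an edge, and each vertex of the edge has demand $1/k$. Identify the colours with the leaves below the node. Two units at every leaf then prevent all shortages, so the optimum is at most $3\cdot2^n$. In case (b), Lemma 14 applies. The ratio between the two bounds is $n/6$.

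(ii) For $k=2^\ell$, let $\mathcal G_\ell$ be the complete $k$-uniform hypergraph on $k^2$ vertices. Lemma 14 applies. In (CP), open an option with $c=t=1$ at each leaf, and spread every point evenly over the leaves below its node. The fractional load of a leaf is at most one in every state, so $N_k(x_k)\leqslant1$ for each opened option. The value is at most $3\cdot2^n$, and the gap is at least $n/6$. Finally, $M_0\leqslant2^{n+4^n}$ and $H=h$, so $\log\log M$ and $\log\log H$ are both $O(n)$. □

The common shortage cost in Theorem 10 and the sign condition in Theorem 12 are also needed.

**Proposition 16.**

(i) *If the shortage cost may depend on the location, the problem of Section 2.1 is NP-hard to approximate within $\varepsilon\log|D|$, for some $\varepsilon>0$, even with independent demands.*

(ii) *If $\Sigma$ may have negative entries, the problem of Section 2.3 is NP-hard to approximate within any constant factor.*

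**Proof.** In both parts $g_i=0$.

(i) Take a set cover instance with $n$ elements and sets numbered $1,\dots,m$, and put $Z=4nm$. All distances are zero. Set $i$ is a location with $v_i(s)=1+Z^{-2i}s$ and shortage cost $Z^{2i}$. Element $j$ is a demand point. For each set $i$ not containing $j$, its demand equals $Z^{2i+1}$ with probability $Z^{-4i}$. With the remaining probability its demand is zero.

Suppose location $i$ receives an element outside set $i$. An inventory of at least $Z^{2i+1}/2$ costs at least $Z/2$. A smaller inventory has expected shortage cost at least $Z/2$.

Suppose instead that it receives only elements of set $i$. The inventory $nZ^{2i-1}$ covers all demand values with index below $i$. Those with index above $i$ cause expected shortage cost at most $nZ^{2i}\sum_{l>i}Z^{1-2l}\leqslant2n/Z$. The least cost of the location is thus between $1$ and $1+3n/Z\leqslant2$.

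Hence a cover of size $r$ gives a solution of cost at most $2r$. Conversely, since $Z/2\geqslant m$, any solution gives a cover of size at most its cost. The claim follows from the hardness of set cover [5].

(ii) Take a partition instance $a_1,\dots,a_n$ with sum $2A$, and let $Z$ be any positive integer. Place two locations at distance 2, with $v_i(s)=s$. At their midpoint put $n$ points, with weights $1/n$ and coefficients $a_j$. At each location put one point with weight $Z$ and coefficient $-A$. Let $a$ be the vector of all coefficients, $\mu=0$ and $\Sigma=Z^2aa^T$. A set $S$ then needs inventory $Z|a(S)|$.

If a partition exists, the optimum is at most 3. Otherwise every solution either moves a point of weight $Z$ or needs inventory at least $Z$. □

## 5. Conclusions

We have shown that facility location with pooled inventory and subadditive costs remains approximable well beyond Poisson demand. With a common shortage cost, arbitrary finite independent distributions lose only a constant factor. An explicitly listed dependence structure loses a doubly logarithmic factor, and this is the best possible order for our relaxation.

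Three questions remain open. The first is whether the doubly logarithmic factor is optimal among all polynomial time algorithms. The second is whether the loss $\alpha^p$ in Theorem 11 can be removed. The third is whether the queueing models of [8] have a surrogate when there are several servers and the service time distribution depends on the demand point.

## Appendix A

**Proof of Lemma 4.** Round each positive $r_j$ up to an integer power of four, denoted by $\bar r_j$. Put $\bar r_j=0$ if $r_j=0$. Process the points by increasing $\bar r_j$, breaking ties by decreasing $b_j$. Discard $j$ if an earlier retained point $j'$ has $d(j,j')\leqslant4\bar r_j$ and $b_{j'}\geqslant b_j$. Otherwise retain $j$.

When $j$ is retained, define a region $Q_j$ of points and options. It is the union of the closed ball of radius $\bar r_j$ around $j$ and all maximal earlier regions that meet this ball. The owners of those regions become the children of $j$. Maximal regions remain disjoint, so the regions form a laminar family and the retained points form a forest.

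We claim that $Q_j$ lies within distance $2\bar r_j$ of $j$. Assume this for earlier points. An earlier retained point with the same rounded radius is more than $4\bar r_j$ away, so its region does not meet the ball. A region with a smaller rounded radius has diameter at most $\bar r_j$. This proves the claim. In particular, a child $j'$ of $j$ is within distance $2\bar r_j$ of $j$. Since $j$ was retained, $b_{j'}<b_j$.

Say that option $k$ *covers* a retained point $j$ if $k\in Q_j$ and $b_k\geqslant b_j$. The regions containing $k$ form a path to a root, along which the levels increase. The points covered by $k$ form an initial part of that path. Add a common root and identify each retained point with the arc to its parent. The covering matrix is then a network matrix, and hence totally unimodular [3].

The vector $4y$ is a fractional cover. Linear programming therefore gives an integral cover $O$ with $f(O)\leqslant4\sum_kf_ky_k$. Every point $j$, retained or discarded, is within distance $4\bar r_j+2\bar r_j\leqslant24r_j$ of a member of $O$ with level at least $b_j$. □

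**Proof of Lemma 8.** (a) We use the stopping argument of Hoffmann-Jørgensen [11]. By Markov's inequality, $P(Y(S)\geqslant2t)\leqslant\alpha$. Add the $Y_j$ in a fixed order. When the partial sum first reaches $2t$, it is less than $3t$. Given the stopping index, the sum of the remaining variables is independent of the past and stochastically at most $Y(S)$. Induction gives

$$
P(Y(S)\geqslant3nt)\leqslant\alpha^n\qquad(n=0,1,\dots).
$$

Since $e^{3t\theta}=\alpha^{-1/2}$ and $\alpha\leqslant1/4$,

$$
e^{\theta\beta(S)}=Ee^{\theta Y(S)}\leqslant\sum_{n\geqslant0}\alpha^n\alpha^{-(n+1)/2}=\frac{\alpha^{-1/2}}{1-\sqrt\alpha}\leqslant\frac1\alpha=e^{6t\theta}.
$$

(b) Put $W=Y(S)-\beta(S)-6pt$, so that $Ee^{\theta W}=\alpha^p$. The first bound is Markov's inequality. The second follows from $W^+\leqslant e^{\theta W}/(e\theta)$ and $1/(e\theta)\leqslant6t/(e\ln4)\leqslant2t$. □
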